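# Auditing the Monitor: What Labels Reveal About a Drifting Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployment monitor is judged by its distance from the model's true accuracy, which is never observed. We ask how precisely this monitoring risk can be measured. An accuracy that moves by at most $\Delta$ per round can be tracked only to within order $\Delta^{1/3}$, even when labels are free. We show that the realized risk of any monitor can nevertheless be measured with minimax error $\Theta(\Delta)$. This takes $e^{\Theta(1/\Delta)}$ labels in total, so the amortized label cost is zero. For risks that depend on the whole accuracy trajectory over periods of $H$ rounds, the minimax error is $\Theta(\Delta\log(2\min\{H,1/\Delta\}))$. In particular, the law of the labels determines the law of an arbitrarily long trajectory to within order $\Delta\log(1/\Delta)$, and the logarithm is necessary.

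## 1 INTRODUCTION

A deployment monitor reports an estimate $\hat\mu_t$ of a model's current accuracy $\mu_t$. It is scored by a risk such as $\frac1T\sum_t|\hat\mu_t-\mu_t|$. Ginart, Zhang and Zou (2022) posed this problem for drifts of at most $\Delta$ per round. Their policy, MLDemon, has risk plus label cost $\widetilde O(\Delta^{1/4})$.

The score involves a quantity that nobody observes. Each $\mu_t$ governs one label and may have moved before the next arrives. Their experiments therefore replace $\mu_t$ by a moving average. An average of $\ell$ labels has worst-case error of order $\ell^{-1/2}+\ell\Delta$, which is at best $\Delta^{1/3}$. This is also the minimax rate for estimating the path (Tsybakov, 2009).

We ask whether the score can be known more precisely than the path. Given a very long deployment, how well can an auditor determine the risk that a monitor actually incurred?

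**Contributions** We answer this question up to universal constants.

**(1)** For absolute-error and hinge risk, the minimax audit error is $\Theta(\Delta)$. We also find the order of the logarithm of the label budget needed for larger errors.

**(2)** For risks defined on trajectories of length $H$, the minimax error is $\Theta(\Delta\log(2\min\{H,1/\Delta\}))$.

**(3)** The same rate is the largest possible Wasserstein distance between two laws of the accuracy trajectory that produce the same law of labels.

## 2 PROBLEM FORMULATION

We use the stream model of Ginart et al. (2022). The pairs $(X_t,Y_t)\sim P_t$ are independent, and $d_{\rm TV}(P_t,P_{t+1})\le\Delta\le1$. For a model $f$, buying a label reveals $C_t=\mathbf 1\{f(X_t)=Y_t\}\sim\mathrm{Bern}(\mu_t)$. The path $\mu$ is then *admissible*: it lies in $[0,1]$ and $|\mu_{t+1}-\mu_t|\le\Delta$. Conversely, every admissible path arises from a stream with constant features.

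**Realized Risk** Divide the $T$ rounds into periods of length $H$, and let $\mu^{(i)}\in[0,1]^H$ be the path in period $i$. Each period has a loss $\Phi_i:[0,1]^H\to[0,1]$ that is 1-Lipschitz in the norm $\|u\|_H=(\frac1H\sum_su_s^2)^{1/2}$. We extend losses to $\mathbb R^H$ by clipping their arguments. The loss $\Phi_i$ may depend on the monitor's coins and on the stream up to and including the period's first round. The *realized risk* is
$$R=\frac HT\sum_i\Phi_i(\mu^{(i)}).$$

For $H=1$, the choice $\Phi_t(u)=|u-\hat\mu_t|$ gives the mean absolute error (MAE) of an arbitrary monitor. The hinge risk at threshold $\rho$ uses $(u-\rho)_+$ when $\hat\mu_t<\rho$, and $(\rho-u)_+$ when $\hat\mu_t>\rho$. For larger $H$, examples are the standard deviation of the accuracy within a period and its distance from the nearest monotone trend.

**Auditors** An auditor knows $T$, $H$ and $\Delta$, and sees the features and the losses. It buys at most $N$ labels, possibly adaptively, and outputs $\hat R$. Its actions do not affect the monitor. Like Ginart et al., we let $T\to\infty$ first:
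$$\mathcal E_H(N,\Delta)=\limsup_{T\to\infty}\ \inf_{\text{auditor}}\ \sup_{\text{stream, losses}}\mathbb E|\hat R-R|.$$
The value $N=\infty$ allows every label to be bought. Let $N^*(\epsilon,\Delta)$ be the least $N$ with $\mathcal E_1(N,\Delta)\le\epsilon$.

## 3 ALGORITHMS

A function is *multi-affine* if it is affine in each argument separately. If $F$ is multi-affine, then $\mathbb EF(C)=F(\mu)$, and the mean of every statistic of the labels has this form. Thus even $\mu_t^2$ has no unbiased estimate.

We construct multi-affine weights that, on admissible paths, form a probability distribution concentrated near the path. On actual labels the weights can be large and negative. Averaging over many periods removes these fluctuations.

**Refocus** The basic routine turns a polynomial into a multi-affine function.

> **Algorithm 1: Refocus**
>
> **Inputs:** a polynomial $P$ of degree at most $L$, and numbers $z_1,\dots,z_{3L}$.
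>
> 1. Set $\eta_j=2/j$ for $j\le2L$, and $\eta_j=1/(3L+1-j)$ for $j>2L$.
> 2. For $j=1,\dots,3L$, replace $P(x)$ by $P(x)+\eta_j(z_j-x)P'(x)$.
>
> **Output:** the resulting constant, denoted $B(P;z)$.

A step never raises the degree, and a step with $\eta=1/k$ lowers a degree bound of $k$ to $k-1$. So the output is indeed a constant. It is linear in $P$ and multi-affine in $z$, and $B(1;z)=1$. The first $2L$ steps give more influence to the early inputs, which have drifted least.

**Weights** Let $\kappa$ be the probability density on $\mathbb R$ proportional to
$$\Big(\frac{\cosh1-\cos x}{1+x^2}\Big)^2 .$$
For a resolution $\tau>0$ and $n\in\mathbb Z$, put $\psi_n(x)=\kappa(x/\tau-n)$. Given a pilot value $m$, let $P_{n,m}$ be the degree-$L$ Taylor polynomial of $\psi_n$ at $m$. The weight of the grid point $n\tau$ is
$$w_n(z;m)=B(P_{n,m};z).$$

> **Algorithm 2: Audit, for $H=1$**
>
> **Hyperparameters:** resolution $\tau$, degree $L$, block size $b$, number of visits $r$.
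>
> 1. Draw $r$ rounds independently and uniformly.
> 2. After each drawn round $t$, buy $4L$ consecutive blocks of $b$ labels. Let $Z_1,\dots,Z_{4L}$ be the block means, and let $m$ be the average of the last $L$ of them.
> 3. Set $W_t=\sum_n\Phi_t(n\tau)\,w_n(Z_1,\dots,Z_{3L};m)$.
>
> **Output:** the average of the $W_t$, clipped to $[0,1]$.

**Trajectories** For general $H$, we apply the weights to the dyadic second differences of the path, using disjoint labels for each. All scales share one pilot. Appendix A.5 gives the construction.

## 4 THEORETICAL ANALYSIS

All implied constants are universal. The proofs are in the appendix.

**Minimax Analysis**

**Theorem 4.1.** *There is a constant $c>0$ such that:*

*(i) $\mathcal E_1(\infty,\Delta)=\Theta(\Delta)$;*

*(ii) for $\Delta/c\le\epsilon\le c$,*
$$\log N^*(\epsilon,\Delta)=\Theta\Big(\log\frac1\epsilon+\sqrt{\Delta/\epsilon^3}\Big).$$

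*The lower bounds hold for MAE, and for hinge risk with $\rho=1/2$, even when the monitor's report is constant.*

A budget polynomial in $1/\Delta$ gives error $\Delta^{1/3}$, already below the $\Delta^{1/4}$ scale of MLDemon's risk. An exponential budget gives error $O(\Delta)$, and no budget improves that order. The key is the following property of Algorithm 1.

**Lemma 4.2.** *If $|\theta_j-\theta|\le j\delta$ for $1\le j\le3L$, then*
$$|B(P;\theta_1,\dots,\theta_{3L})-P(\theta)|\le\sum_{l=1}^L|P^{(l)}(\theta)|\,(220\delta)^l .$$

The inputs may wander a distance $3L\delta$, yet the error is governed by $\delta$. We can therefore raise the degree without paying for the longer batch.

**Trajectory Analysis** Write $\Lambda=\log(2\min\{H,1/\Delta\})$.

**Theorem 4.3.** *For every $H\ge1$,*
$$\mathcal E_H(\infty,\Delta)=\Theta(\Delta\Lambda).$$
*The upper bound is attained with a finite budget depending only on $H$ and $\Delta$.*

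The upper bound comes from weights that do not depend on the loss.

**Lemma 4.4.** *There are an integer $K$, a countable set of paths $y\in[0,1]^H$, and multi-affine functions $w(y\mid\cdot)$ on $\mathbb R^K$, absolutely summable over $y$, with the following property. For every admissible $\mu$, the weights $w(\cdot\mid\mu)$ form a probability distribution, and*
$$\sum_yw(y\mid\mu)\,\|y-(\mu_1,\dots,\mu_H)\|_H^2=O(\Delta^2\Lambda^2).$$

There are about $\Lambda$ dyadic scales. With a shared pilot, the labels suffice to resolve each scale to within $\Delta\sqrt\Lambda$, and these errors add in squares. The lower bound hides one bit across the scales, so that reading it requires resolving a constant fraction of them together.

**Identifiability**

**Corollary 4.5.** *Suppose two random infinite admissible paths induce the same law of the label sequence. Then their first $H$ coordinates can be coupled at expected $\|\cdot\|_H$-distance $O(\Delta\Lambda)$. For every $H$ and $\Delta$, some such pair requires distance $\Omega(\Delta\Lambda)$.*

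## 5 DISCUSSION

**Related Works** Risk tracking (Podkopaev and Ramdas, 2022) and online active testing (Schmutz et al., 2026) estimate a model's average loss, which is linear in $\mu$. The risk of a monitor is a nonsmooth function of $\mu$.

The closest results concern populations of coins with fixed biases. With $K$ tosses per coin, the distribution of biases can be recovered to Wasserstein distance $O(1/K)$ (Li et al., 2015; Tian et al., 2017; Vinayak et al., 2019). Treating $K$ drifting labels as one coin suggests an error of $1/K+K\Delta$, which is at best of order $\sqrt\Delta$. Lemma 4.2 removes the factor $K$ from the drift term.

A second related problem is estimating the $L_1$ norm of a signal in Gaussian noise (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). For Lipschitz signals, the upper bounds of Lepski et al. and Han et al. correspond to $T\asymp1/\Delta$ and error $(\Delta/\log(1/\Delta))^{1/3}$. Every power of a Gaussian mean has an unbiased estimate, so our identifiability question does not arise there. We borrow polynomial debiasing around a pilot from this literature, and the lower bound in Theorem 4.1(ii) is its moment-matching argument.

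Several other ingredients are classical. The last $L$ steps of Algorithm 1 compute the blossom of a polynomial (Ramshaw, 1989). The accumulation of errors over dyadic scales is familiar from private continual counting (Dwork et al., 2010). The lower bound in Theorem 4.3 uses code concatenation (Forney, 1966) and a Calderón–Zygmund decomposition.

**Broader Impacts & Limitations** Small differences between monitors are expensive to establish in the worst case, which matters when monitors are ranked on benchmarks. Our results are information-theoretic. The constants are large, $\Delta$ is assumed known, and we report no experiments. The loss that forces the logarithm in Theorem 4.3 is built for that purpose, and particular losses may be easier.

**Conclusion & Future Directions** Labels determine the statistics of a drifting accuracy almost to within one round of drift, although they determine the path only to within its cube root. We leave open the optimal label budget for $H>1$.

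## A MATHEMATICAL DETAILS AND PROOFS

### A.1 Preliminary Results

**Lemma A.1.** *Suppose each period has a statistic $W_i$, computed from $\Phi_i$ and the $K$ labels after its first round. Conditionally on the history through that round, suppose $W_i$ has bias at most $\beta$ for $\Phi_i(\mu^{(i)})$ and second moment at most $V$. Then for every $r\ge1$,*
$$\mathcal E_H(rK,\Delta)\le\beta+(1+\sqrt V)/\sqrt r .$$

*Proof.* Average $W_i$ over $r$ independent uniform periods and clip to $[0,1]$. With probability $1-o(1)$ as $T\to\infty$, their first rounds are more than $K$ from each other and from $T$. Otherwise, output $0$. For separated periods, the conditionally centered $W_i$ are orthogonal, so they contribute at most $\sqrt{V/r}$. The periods are drawn independently of the stream, so sampling the true losses contributes at most $1/\sqrt r$. ∎

**Lemma A.2.** *Fix constant features and deterministic losses. Suppose two priors on admissible paths have mean risks differing by $\gamma$, and the laws of an auditor's observations differ by at most $v$ in total variation. Then its worst-case error is at least $(\gamma-v)/2$.*

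*Proof.* We may assume $\hat R\in[0,1]$. Its two means then differ by at most $v$. ∎

### A.2 Proof of Lemma 4.2

Translate so that $\theta=0$. By linearity and $B(1;z)=1$, it suffices to show $|B(x^l;\theta_1,\dots,\theta_{3L})|\le l!\,(220\delta)^l$ for $1\le l\le L$.

Write $\|\sum_kq_kx^k\|_r=\sum_k|q_k|r^k$. Let $Q_j$ be the polynomial after $j$ steps, starting from $Q_0=x^l$. Its degree is at most $l$. Step $j$ sends $x^k$ to $(1-\eta_jk)x^k+\eta_jk\theta_jx^{k-1}$, whose norm is
$$r^k\big(|1-\eta_jk|+\eta_jk|\theta_j|/r\big).\tag{1}$$

*Steps $j\le2l$.* Take $r=4l\delta$, so that $|\theta_j|/r\le1/2$. The bracket in (1) is at most $\max\{1,3k/j\}\le3l/j$. Hence
$$\|Q_{2l}\|_{4l\delta}\le\frac{(3l)^{2l}}{(2l)!}(4l\delta)^l\le e^{3l}(4l\delta)^l .$$

*Steps $2l<j\le2L$.* Take $r=2j\delta$. Now $\eta_jk\le1$, and the bracket is at most $1-k/j\le(1-1/j)^k$. Hence $\|Q_j\|_{2j\delta}\le\|Q_{j-1}\|_{2(j-1)\delta}$.

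*Steps $j>2L$.* Take $r=4L\delta$. Since $\deg Q_{j-1}\le1/\eta_j$ and $|\theta_j|\le r$, the bracket is at most $1$.

Together with $l^l\le e^ll!$, these give $|Q_{3L}|\le l!\,(4e^4\delta)^l\le l!\,(220\delta)^l$. ∎

We also need a second-moment bound. Let the $Z_j$ be independent with $\|Z_j-m\|_{L^2}\le\sigma$. Expand in powers of $x-m$ and use the norm $\sum_k\|q_k\|_{L^2}\sigma^k$. The coefficients before step $j$ are independent of $Z_j$. So the step multiplies this norm by at most $4L/j$ for $j\le2L$, and by at most $1$ afterwards. Therefore
$$\|B(P;Z)\|_{L^2}\le e^{4L}\sum_l|P^{(l)}(m)|\,\sigma^l/l!.\tag{2}$$

### A.3 Properties of the Weights

**Lemma A.3.** *There is a constant $A\ge4000$ with the following properties.*

*(a) For all $z$ and $m$, $\sum_nw_n(z;m)=1$, with absolute convergence. For $Z$ as in (2), $\sum_n\|w_n(Z;m)\|_{L^2}\le Ae^{4L+9\sigma/\tau}$.*

*Now let $|\theta_j-\theta|\le j\delta$ and $\tau\ge2A\delta$. Write $\vec\theta=(\theta_j)_{j\le 3L}$ and $\bar w_n=w_n(\vec\theta;\theta)$.*

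*(b) The $\bar w_n$ form a probability distribution. Under it, $n\tau-\theta$ has mean $O(\delta)$ and second moment $O(\tau^2)$.*

*(c) For every $m$, $\ |w_n(\vec\theta;m)-\bar w_n|\le A\,2^{-L}e^{21|m-\theta|/\tau}\,\bar w_n$.*

*Proof.* The function $g(u)=(\cosh1-\cos u)/(1+u^2)$ is entire, and $|g(u)|=O(e^{|\mathrm{Im}\,u|}/(1+|u|^2))$. On the real line, $g(x)\ge(\cosh1-1)/(1+x^2)$. Also $1+x^2\le2(1+|x+u|^2)(1+|u|^2)$. So for some constant $A_0\ge1$, all real $x$ and all complex $u$,
$$|\kappa(x+u)|\le A_0e^{3|u|}\kappa(x),\qquad|\kappa^{(l)}(x)|\le A_09^l\kappa(x).\tag{3}$$
The second bound follows from the first by Cauchy's estimate with radius $l/3$. Set $A=4000A_0^2$.

By the Paley–Wiener theorem, the Fourier transforms of $\kappa(x)$ and $x\kappa(x)$ vanish outside $[-2,2]$. Poisson summation gives
$$\sum_n\psi_n(x)=1,\qquad\sum_n(n\tau-x)\psi_n(x)=0 .$$
Since $\kappa(x)=O((1+x^2)^{-2})$, we also have $\sum_n(n\tau-x)^2\psi_n(x)=O(\tau^2)$.

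(a) By (3) we may differentiate the first identity termwise, so $\sum_nP_{n,m}=1$. The norm bound follows from (2) and (3). Applied to deterministic $Z$, it also gives absolute convergence.

(b) Lemma 4.2 and (3) give
$$|\bar w_n-\psi_n(\theta)|\le A_0\psi_n(\theta)\sum_{l\ge1}(2000\delta/\tau)^l\le A\frac\delta\tau\psi_n(\theta)\le\tfrac12\psi_n(\theta).$$
The claims follow from (a) and the moment identities and bound for $\psi_n$.

(c) Let $D=|m-\theta|$ and $Q=P_{n,m}-P_{n,\theta}$. For $l\le L$, the value $Q^{(l)}(\theta)$ is, up to sign, a Taylor remainder of $\psi_n^{(l)}$ of order $i=L+1-l$. By (3) and $x^i/i!\le2^{-i}e^{2x}$,
$$|Q^{(l)}(\theta)|\le A_0^2e^{3D/\tau}\psi_n(\theta)\Big(\frac9\tau\Big)^l\frac{(9D/\tau)^i}{i!}\le A_0^2\,2^{-L-1}e^{21D/\tau}\Big(\frac{18}\tau\Big)^l\psi_n(\theta).$$
Apply Lemma 4.2 to $Q$, using $18\cdot220\,\delta/\tau\le1/2$ and $\psi_n(\theta)\le2\bar w_n$. ∎

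### A.4 Proof of Theorem 4.1

**Upper bounds.** Let $2A\Delta\le\tau\le1$. Run Algorithm 2 with
$$b=\min\Big\{\Big\lfloor\frac\tau{2A\Delta}\Big\rfloor,\lceil\tau^{-2}\rceil\Big\},\qquad L=\Big\lceil\frac{24}{\tau\sqrt b}+3\log\frac{2A}\tau\Big\rceil .$$
Condition on the history through a drawn round $t$. Lemma A.3 applies with $\theta=\mu_t$, $\theta_j=\mathbb EZ_j$ and $\delta=b\Delta$. For $D=|m-\theta|$, Hoeffding's lemma gives
$$\mathbb Ee^{21D/\tau}\le2\exp\Big(\frac{84L\delta}\tau+\frac{56}{Lb\tau^2}\Big)\le2e^{L/5}.$$

The pilot is independent of $Z_1,\dots,Z_{3L}$, so $\mathbb E[W_t\mid m]=\sum_n\Phi_t(n\tau)w_n(\vec\theta;m)$. By (b) and (c), the bias is at most $O(\tau)+2A\,2^{-L}e^{L/5}=O(\tau)$.

Next apply (a) given $m$, with $\sigma=1/(2\sqrt b)+3L\delta+D$. Since $9\sigma/\tau\le L+9D/\tau$, we obtain $\mathbb EW_t^2\le2A^2e^{11L}$.

Take $\tau$ to be a small constant multiple of $\epsilon$. By Lemma A.1, $O(Lb\,e^{11L}\epsilon^{-2})$ labels suffice. Here $b=O(\epsilon^{-2})$ and $L=O(\log(1/\epsilon)+\sqrt{\Delta/\epsilon^3})$. This proves the upper bound in (ii). Taking $\epsilon=\Delta/c$ proves it in (i), which is trivial when $\Delta>c^2$.

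**Lower bounds.** For MAE let the monitor always report $1/2$, so the loss is $|\mu_t-1/2|$. For hinge risk let it report $1$, so the loss is $(1/2-\mu_t)_+$.

For (i), compare $\mu\equiv1/2$ with $\mu_t=(1\pm\Delta)/2$, where the signs are independent and fair. The labels are independent fair coins in both cases. The mean risks differ by at least $\Delta/4$, and Lemma A.2 applies.

For (ii), Le Cam's two-point bound for the constant paths $1/2$ and $1/2-8\epsilon$ gives $N^*=\Omega(\epsilon^{-2})$. For the other term we use the dual form of Bernstein's theorem on approximating $|u|$ (Lepski et al., 1999; Cai and Low, 2011). It states that for some $c_0\in(0,1]$ and every $L\ge1$, two probability measures on $[-1,1]$ share their first $L$ moments while their means of $|u|$ differ by at least $c_0/L$.

Let $L=\lfloor c_1\sqrt{\Delta/\epsilon^3}\rfloor$, which we may assume is positive, and let $h=\lceil30L\epsilon/(c_0\Delta)\rceil$. For a small constant $c_1$, we have $h\Delta\le1$ and $h^3\Delta^2\le L/10$. On each block of $h$ rounds put
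$$\mu_s=\tfrac12+ua_s,\qquad a_s=\Delta\min\{s,h-s\}\quad(1\le s\le h),$$
with $u$ drawn independently for each block from one of the two measures. The average of $a_s$ is at least $h\Delta/5$. So the mean risks differ by at least $c_0h\Delta/(10L)\ge3\epsilon$.

Relative to fair coins, the labels of a block have density $\mathbb E_u\prod_s(1+2ua_s(2C_s-1))$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$4\sum_{l>L}(h^3\Delta^2)^l/l!\le4e^{-L}.$$
Give the auditor all labels of every block it touches. It then sees at most $N$ independent blocks, so the total variation is at most $Ne^{-L/2}$. Lemma A.2 forces $N^*\ge\epsilon e^{L/2}$. Multiplying the two lower bounds gives $(N^*)^2=\Omega(e^{L/2}/\epsilon)$, as required. ∎

### A.5 Proof of Lemma 4.4

Let $\Gamma$ be a large integer constant, fixed in Step 2. We may assume $\Delta\le1/\Gamma$, since otherwise a constant output suffices. Let $M=2^J$ be the least power of two with $M\ge2\min\{H,1/\Delta\}$. Thus $J=\Theta(\Lambda)$ and $M\le4H$.

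It suffices to reconstruct $\nu_s=\mu_{2s}$ for $s\le\lceil H/2\rceil$. Cover these indices by consecutive disjoint *segments* of $M+1$ points. If there is more than one segment, then $M\ge1/\Delta$. The even coordinates of $\mu$ will supply the pilot. The odd coordinate $\mu_{2s+1}$ is called *slot $s$*.

**Step 1: the measurements.** In each segment, consider the dyadic intervals $I=[a,b]$ of length $|I|=b-a\ge\Gamma J$. We measure
$$c_I=\nu_{(a+b)/2}-\tfrac12(\nu_a+\nu_b),$$
and call these three indices the *knots* of $I$.

Let $k_I$ count the dyadic intervals of the segment that contain $I$ and share an endpoint with it, including $I$. At each level, the fraction of intervals with $k_I\ge k$ is at most $2^{2-k}$. With $A'=\lceil\log_2(8A)\rceil$, set
$$d_I=\Gamma k_I^2,\quad\delta_I=4d_I\Delta,\quad\tau_I=2A\sqrt J\,\delta_I,\quad L_I=\Big\lceil\frac{|I|}{\Gamma J}\Big\rceil+J+A'.$$
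For each knot $p$ and each $j\le3L_I$, request one slot from $\{p,\dots,p+jd_I-1\}$. Let $\theta^I_j$ be the expression for $c_I$ evaluated at the three slots obtained. On admissible paths, $|\theta_j^I-c_I|\le j\delta_I$.

We measure the two endpoint values of each segment in the same way. Each has a single knot, $k=1$, pilot $m=0$ and degree $L=\lceil31/\tau\rceil+A'$. By Lemma A.3(c), their weights lie between $\frac78\bar w_n$ and $\frac98\bar w_n$.

**Step 2: all requests can receive distinct slots.** The allowed sets are intervals. By Hall's theorem, it suffices to show that any interval $U$ of $u$ slots contains the allowed sets of at most $u$ requests. A measurement contributes at most $\min\{3L,u/d\}$ such requests for each of its knots in $U$.

- *Intervals with $|I|\le u$.* At most $3u/|I|$ intervals of each length meet $U$. They contribute at most $27u\sum_{\text{levels}}L_I/|I|=O(u/\Gamma)$.
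- *Intervals with $|I|>u$.* If any exist, $U$ meets at most two segments. Within a segment, distinct knots of these intervals are more than $u/2$ apart, so $U$ contains at most four. A point is the midpoint of at most one interval. The intervals having it as left endpoint form a chain whose $i$th largest member has $k_I\ge i$, and likewise on the right. The contribution is at most $4(1+2\sum_ii^{-2})u/\Gamma$.
- *Endpoints.* If there is one segment or $u\le M$, at most six endpoints lie in $U$, and they contribute at most $6u/\Gamma$. Otherwise at most $6u/M$ do. Each then makes $O(1+1/(\Gamma\Delta))=O(M/\Gamma)$ requests.

The total is $O(u/\Gamma)$, with a constant independent of $\Gamma$. Fix $\Gamma$ so that it is at most $u$.

**Step 3: the shared pilot.** Work in one segment. For an edge $e=(s,s+1)$, let $x_e=\nu_{s+1}-\nu_s\in[-2\Delta,2\Delta]$. Mark each edge, and a dummy edge before the first, independently with probability $1/2$. Select an edge if it is marked and its predecessor is not. On a selected edge, draw
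$$g_e=\pm8\Delta\quad\text{with probability}\quad\tfrac12\Big(1\pm\frac{x_e}{2\Delta}\Big).$$
On other edges put $g_e=0$. Selected edges share no vertices, so the probability of every outcome is a multi-affine function of $\nu$.

We have $\mathbb Eg_e=x_e$, and the $g_e$ are independent within each parity class. Cauchy–Schwarz and Hoeffding's lemma give
$$\mathbb E\exp\Big(\sum_ea_e(g_e-x_e)\Big)\le\exp(64\Delta^2\|a\|_2^2).$$
Now $c_I=\frac12\langle h_I,x\rangle$, where the Haar vector $h_I$ is $+1$ on the left half of $I$ and $-1$ on the right half. Define the pilot $m_I=\frac12\langle h_I,g\rangle$. The $h_I$ are orthogonal. Summing over choices of signs, we get for every family $S$ of intervals
$$\mathbb E\prod_{I\in S}e^{21|m_I-c_I|/\tau_I}\le\prod_{I\in S}2\exp\Big(\frac{16\cdot21^2\Delta^2|I|}{\tau_I^2}\Big)\le\prod_{I\in S}2^{1+|I|/(\Gamma J)}.\tag{4}$$

**Step 4: positivity.** Give a tuple of grid indices the weight
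$$\mathbb E_{\rm pilot}\prod_Iw_{n_I}(\theta^I;m_I),$$
multiplied by its two endpoint weights. By Steps 2 and 3, this is multi-affine in $\mu$. By Lemma A.3(a), the weights are absolutely summable and sum to one.

On an admissible path, write $w_{n_I}(\theta^I;m_I)=\bar w^I_{n_I}(1+\varepsilon_I)$. The factor $\bar w^I_{n_I}$ does not depend on the pilot. Expand the product over subsets and use Lemma A.3(c), inequality (4) and the choice of $L_I$. There are fewer than $M$ intervals, so
$$\Big|\mathbb E\prod_I(1+\varepsilon_I)-1\Big|\le\Big(1+\frac1{4M}\Big)^M-1<\frac12 .$$
Hence the weights form a probability distribution. Including the endpoints, it is bounded by twice the product of the distributions $\bar w$.

**Step 5: the error.** Start from the measured endpoints. Recursively set each midpoint to the average of its interval's endpoints plus $n_I\tau_I$, and interpolate linearly elsewhere. With exact measurements, the error would be $O(J\Delta)$.

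At index $s$, the measurement errors enter with coefficients in $[0,1]$. Apart from the endpoints, only intervals with $s$ in their interior contribute, at most one per level. Under the product distribution these errors are independent. By Lemma A.3(b), the mean squared error at $s$ is
$$O(\Delta^2)\Big[J^2+J\sum_Ik_I^4+\Big(\sum_Ik_I^2\Big)^2\Big],$$
where the sums run over those intervals. By Cauchy–Schwarz, the last term is at most the middle one. At each level the average of $k_I^4$ is $O(1)$, so the average error over $s$ is $O(J^2\Delta^2)$. Passing to the actual weights at most doubles it.

Finally, multiply the weights of the segments, which use disjoint coordinates, and clip the output to $[0,1]$. The segments contain $O(H)$ points in total, so the lemma follows. ∎

### A.6 Proofs of Theorem 4.3 and Corollary 4.5

**Upper bounds.** Apply Lemma 4.4 to the labels after the first round of a period, and put $W_i=\sum_y\Phi_i(y)w(y\mid C)$. This statistic is bounded in terms of $H$ and $\Delta$. The shift by one round costs at most $\Delta$, so the bias is $O(\Delta\Lambda)$. Lemma A.1 gives the upper bound of the theorem.

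For the corollary, draw $y\sim w(\cdot\mid\mu)$. Its law is $\mathbb Ew(\cdot\mid\mu)=\mathbb Ew(\cdot\mid C)$, which is the same for both random paths. Couple the paths through $y$.

**Lower bounds.** The two priors used for Theorem 4.1(i), with $\Phi(u)=\|u-\frac12\|_H$, give $\Omega(\Delta)$. So we may assume that $\Lambda$ is large. Let $J$ be the largest integer for which
$$n=2\cdot8^J,\qquad M=n^6,\qquad D=2M$$
satisfy $D\le\min\{H,1/\Delta\}$. Then $J=\Theta(\Lambda)$. Below, $o(\cdot)$ refers to $J\to\infty$.

Regard $x\in\mathbb R^n$ as a step function on $n$ equal cells of $[0,1]$, and let $X(u)=\int_0^ux$. Define a path $\mu(x)$ of length $D$ by
$$\mu_s=\mu_{D-s}=\tfrac12+M\Delta X(s/M),\qquad0\le s\le M .$$
For $x\in[-1,1]^n$, these paths and their concatenations are admissible. Every multi-affine function of $\mu(x)$ is a polynomial of degree at most $D$ in $x$. We construct a Lipschitz loss that no such polynomial approximates.

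**Step 1: bounded polynomials have no high frequencies.** Let $F$ have degree at most $D$, with $|F|\le1$ on $[-1,1]^n$. We claim that for real $x$ and $v$,
$$|F(x+iv)|\le\exp\big(2D(\|v\|_\infty+\|x\|_\infty^2)\big).\tag{5}$$
Write $x_k+iv_k=\sin(\alpha_k+i\beta_k)$. The function $t\mapsto F(\sin(\alpha+t\beta))$ has exponential type at most $D\|\beta\|_\infty$ and is bounded by $1$ on $\mathbb R$. By Phragmén–Lindelöf, its modulus at $t=i$ is at most $e^{D\|\beta\|_\infty}$. If $|x_k|\le1/2$, then $|\cos\alpha_k|\ge1/2$, so $|\beta_k|\le2|v_k|$. Otherwise $|\beta_k|\le|x_k+iv_k|\le2x_k^2+|v_k|$. This proves (5).

Let $G\sim\mathcal N(0,I_n/(16D))$, so that $\mathbb Ee^{4D\|G\|_\infty^2}\le2n$. By (5),
$$\mathbb E\big[(1+|F(G)|)\mathbf 1\{\|G\|_\infty>1\}\big]\le4ne^{-D}.\tag{6}$$
Now shift the contour of integration by $i\,\mathrm{sign}(\xi)/n$. This multiplies the modulus of the Gaussian density by at most $e^{8D/n}$. Using (5) again,
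$$|\mathbb EF(G)e^{i\langle\xi,G\rangle}|\le2ne^{(10D-\|\xi\|_1)/n}\le2ne^{-D/n}\quad\text{if }\|\xi\|_1\ge11D.\tag{7}$$

**Step 2: multiscale coordinates.** Let $\Psi$ be piecewise linear, with values $0,1,0,-1,0,-1,0,1,0$ at $0,\frac18,\dots,1$. It is orthogonal to affine functions on $[0,1]$. Let $\mathcal I$ be the set of 8-adic intervals of lengths $8^{-j}$, $0\le j<J$, so $|\mathcal I|\le n$. Let $\Psi_I$ be the copy of $\Psi$ of height $1$ supported on $I$.

Each $\Psi_I$ is affine on every smaller 8-adic interval. Hence both $\{\Psi_I\}$ and $\{\Psi_I'\}$ are orthogonal systems, with squared norms $|I|/3$ and $64/|I|$. Put $\ell_I(x)=\int x\Psi_I=-\int X\Psi_I'$. Bessel's inequality gives
$$\sum_I|I|\,\ell_I(x)^2\le64\|X\|_{L^2}^2.\tag{8}$$

The *size* of a subset of $\mathcal I$ is the sum of its lengths. For $k\in\mathbb Z^{\mathcal I}$, define $\xi_k\in\mathbb R^n$ by $\langle\xi_k,x\rangle=\sum_Ik_I\ell_I(x)$. We claim that, for a constant $c_2>0$,
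$$\|\xi_k\|_1\ge\begin{cases}c_2/n&\text{if }k\ne0,\\ c_2\sqrt J&\text{if the support of }k\text{ has size at least }J/100.\end{cases}\tag{9}$$
The entries of $\xi_k$ are the cell integrals of $g=\sum_Ik_I\Psi_I$. Since $g$ is affine on each aligned pair of cells, $\|\xi_k\|_1=\Omega(\|g\|_{L^1})$. The first bound follows from $\|g\|_{L^1}\ge|\int g\Psi_I|=|k_I||I|/3$.

For the second, put $\lambda=200\|g\|_{L^1}$. Consider the maximal 8-adic intervals $Q$, of any depth, on which the mean of $|g|$ exceeds $\lambda$. Their total length is at most $1/200$. The mean of $|g|$ on each is at most $8\lambda$, and $|g|\le\lambda$ almost everywhere outside them. Replace $g$ on each $Q$ by its orthogonal projection onto affine functions. The result $\tilde g$ satisfies $\|\tilde g\|_\infty\le32\lambda$.

If $I$ lies in no $Q$, then $\Psi_I$ is affine on every $Q$, so $\int\tilde g\Psi_I=k_I|I|/3$. The remaining intervals have size at most $J/200$. Bessel's inequality now gives $J/600\le(32\lambda)^2$, which proves (9).

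**Step 3: hiding a bit across scales.** For every $r\ge1$, there are two distributions on $\{0,1\}^r$ that agree on all sets of at most $r/10$ coordinates, and whose supports are more than $r/10$ apart in Hamming distance. To see this, let $V=\sum_{i\le r/10}\binom ri\le2^{0.47r}$. Greedy selection gives at least $2^r/V>V$ points with pairwise distances above $r/10$. Some nonzero signed measure on these points annihilates the $V$ parities of order at most $r/10$, including the constant. Normalize its positive and negative parts.

Draw $J$ bits from one of the two distributions with $r=J$. Use bit $j$ to choose between the two distributions with $r=8^j$, and draw the level-$j$ bits $y_I$ from the chosen one, independently across levels. This defines two laws $\omega_+$ and $\omega_-$ on $\{0,1\}^{\mathcal I}$ with the following properties.

- Points in their respective supports differ on a set of size more than $J/100$.
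- They give the same mean to the parity of any set of size at most $J/100$. Such a set contains more than a tenth of a level for at most $J/10$ levels. So the parity's conditional mean depends on at most $J/10$ of the outer bits.

**Step 4: the hard loss.** Let $\chi$ be the $2\pi$-periodic triangle function of height $8$ supported on $[-\pi/4,\pi/4]$ modulo $2\pi$. It has mean $1$, and its Fourier coefficients are nonnegative and sum to $8$. With $a=c_2\sqrt J/(11D)$, define
$$p_\pm(x)=\mathbb E_{y\sim\omega_\pm}\prod_I\chi\big(\ell_I(x)/a-\pi y_I\big)=\sum_k\alpha_k^\pm e^{i\langle\xi_k,x\rangle/a}.$$
Here $\alpha_0^\pm=1$ and $\sum_k|\alpha_k^\pm|\le8^n$. By the first case of (9),
$$|\mathbb Ep_\pm(G)-1|\le8^ne^{-\Omega(D/(Jn^3))}=o(1).$$
By Step 3, $\alpha_k^+=\alpha_k^-$ unless the support of $k$ has size more than $J/100$. In that case $\|\xi_k/a\|_1\ge11D$. So (7) gives, uniformly over $F$ as in Step 1,
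$$\mathbb E[F(G)(p_+-p_-)(G)]=o(1).\tag{10}$$

Suppose $p_+(x)>0$ and $p_-(x')>0$. Then $|\ell_I(x-x')|\ge\pi a/2$ on a set of size more than $J/100$. By (8), their primitives satisfy $\|X-X'\|_{L^2}=\Omega(a\sqrt J)$. Since $X-X'$ is affine between the points $s/M$, convexity gives
$$\|\mu(x)-\mu(x')\|_D\ge M\Delta\|X-X'\|_{L^2}/\sqrt2\ \ge\ \gamma,$$
where $\gamma\le1$ is a constant multiple of $\Delta J$.

Let $\Phi_0(u)$ be the minimum of $\gamma$ and the $\|\cdot\|_D$-distance from $u$ to $\{\mu(x'):p_-(x')>0\}$. This function is 1-Lipschitz, and
$$\mathbb E[\Phi_0(\mu(G))(p_+-p_-)(G)]=\gamma\,\mathbb Ep_+(G)=\gamma(1+o(1)).\tag{11}$$
Suppose a polynomial $F$ of degree at most $D$ were within $\gamma/10$ of $\Phi_0\circ\mu$ on $[-1,1]^n$. Then $|F|\le2\gamma$ there. By (6) and $p_\pm\le8^n$, replacing $\Phi_0\circ\mu$ by $F$ changes (11) by at most $\gamma/5+o(\gamma)$. This contradicts (10) applied to $F/(2\gamma)$.

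**Step 5: two priors with identical labels.** On the compact set $\{\mu(x):x\in[-1,1]^n\}$, the uniform distance from $\Phi_0$ to the multi-affine functions is therefore at least $\gamma/10$. By the Hahn–Banach and Riesz theorems, some signed measure of norm one annihilates all multi-affine functions and gives $\Phi_0$ an integral of at least $\gamma/10$. Its normalized positive and negative parts $\pi_\pm$ induce the same label law, because the probability of each label string is multi-affine. Their means of $\Phi_0$ differ by at least $\gamma/5$.

Fill each period with $\lfloor H/D\rfloor$ independent blocks from $\pi_+$, or from $\pi_-$, and set $\mu_t=1/2$ on the remaining rounds. Let the period loss be $D/H$ times the sum of $\Phi_0$ over the blocks. It is 1-Lipschitz in $\|\cdot\|_H$ by Cauchy–Schwarz. The two priors induce the same label law, and their mean risks differ by at least $\gamma/10=\Omega(\Delta\Lambda)$.

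Lemma A.2 with $v=0$ completes the proof of Theorem 4.3. Since the loss is 1-Lipschitz, every coupling of the two priors has expected distance at least $\gamma/10$ on the first period. This completes the proof of Corollary 4.5. ∎
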